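# A Dichotomy for Approximating Consistent Upper Bounds of Self-Join-Free Conjunctive Queries with Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Range semantics answers a counting query on an inconsistent database by the least and the greatest count over all repairs. The greatest count is NP-hard to compute for some very simple queries. We determine when it can be approximated within a polylogarithmic factor, for all full self-join-free conjunctive queries with grouping, under primary keys or arbitrary functional dependencies. We define a decidable syntactic class, $\mathsf{Ccentered}$. For each fixed query in the class, a polynomial-time algorithm returns an upper bound that is tight up to a polylogarithmic factor. For every other query this is impossible unless P = NP, and even a factor $2^{(\log N)^{1-\varepsilon}}$ on databases of size $N$ is impossible unless NP has quasi-polynomial-time algorithms. The same class governs sums of non-negative numbers. The one-atom case classifies the approximability of the largest consistent subset of a table.

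## 1 Introduction

Consistent query answering for aggregation queries uses the range semantics of Arenas, Bertossi, and Chomicki [7], which reports the smallest and largest value of a query over all repairs. Much is known about when these bounds can be obtained by rewriting the query [3, 4, 5, 12]. Far less is known about what can be guaranteed for the other queries. This paper addresses that question for the upper bound.

Let $q(\vec z,\vec w)$ be a full self-join-free conjunctive query with grouping variables $\vec z$. For a database $\mathbf{db}$ and a group $\vec c$, define

$$\mathrm{lub}(\mathbf{db},\vec c)=\max_{\mathbf r\text{ a repair of }\mathbf{db}}\ \bigl|\{\vec d:\mathbf r\models q(\vec c,\vec d)\}\bigr| .$$

For example, the following query counts the orders whose customer and supplier belong to the same nation. Primary keys are underlined.

$$q_1=\mathit{Order}(\underline o,c,s)\wedge \mathit{Cust}(\underline c,n)\wedge \mathit{Supp}(\underline s,n).$$

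| Relation | Tuples |
|---|---|
| *Order* | (1, Ann, Acme), (2, Bob, Acme), (3, Bob, Bolt) |
| *Cust* | (Ann, FR), (Ann, DE), (Bob, DE) |
| *Supp* | (Acme, FR), (Acme, DE), (Bolt, DE) |

This database has four repairs, with counts 1, 2, 2, and 3. The upper bound is 3.

Amezian El Khalfioui and Wijsen [3] characterized the queries whose range is given by two first-order queries followed by counting. They also proved that the upper bound can be NP-hard even when the underlying query has a consistent first-order rewriting, and they asked for the complexity of the queries outside their class. NP-hardness does not settle whether such a query can be usefully answered. A number that is guaranteed to be an upper bound, and is never much too large, would often suffice.

Whether such a number can be computed depends delicately on the query. Split *Order* into two relations:

$$q_2=\mathit{Buyer}(\underline o,c)\wedge \mathit{Seller}(\underline o,s)\wedge \mathit{Cust}(\underline c,n)\wedge \mathit{Supp}(\underline s,n).$$

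The two queries induce the same functional dependencies. We will see that the upper bound of $q_2$ can be approximated within a polylogarithmic factor, whereas that of $q_1$ inherits the inapproximability of Label Cover. Our main result locates this boundary in general.

**Theorem 1.1 (Main theorem).** *Fix a full self-join-free conjunctive query $q$, grouping variables $\vec z$, and a set of primary keys or, more generally, functional dependencies. Let $N=\max(|\mathbf{db}|,4)$.*

1. *If the query is in $\mathsf{Ccentered}$, then for some constant $c$ a polynomial-time algorithm returns a number between $\mathrm{lub}$ and $(\log N)^c\cdot\mathrm{lub}$.*
2. *Otherwise no such algorithm exists unless $\mathrm P=\mathrm{NP}$. Moreover, for every $\varepsilon>0$, no polynomial-time algorithm achieves the factor $2^{(\log N)^{1-\varepsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$. Both statements hold even if the group is promised to occur in every repair.*

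*Membership in $\mathsf{Ccentered}$ is decidable.*

The algorithm returns a number, not a repair, and the proof gives no explicit value for $c$.

Section 2 reviews related work, and Section 3 fixes notation. Section 4 restates the problem as a search for a large consistent subset of a join. Section 5 defines $\mathsf{Ccentered}$. Sections 6 and 7 prove the two parts of Theorem 1.1. Section 8 treats single tables, and Section 9 lists open problems. The appendix contains the proofs of the lemmas.

## 2 Related Work

Repairs were introduced in [6] and range semantics in [7]. For self-join-free conjunctive queries without aggregation, Koutris and Wijsen [15] classified the complexity of consistent answers under primary keys. Fuxman [12] gave rewritings of range answers for the class $\mathsf{Cforest}$, which [3] enlarged to $\mathsf{Cparsimony}$. Amezian El Khalfioui and Wijsen later studied rewriting in aggregate logic, for lower bounds in [4] and for upper bounds in [5]. Dixit and Kolaitis [11] compute exact ranges with SAT solvers.

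Approximation has received less attention. Bertossi et al. [9] consider it for a different kind of repair, which modifies numerical values. Kolaitis et al. [14] prove inapproximability of consistent answers over the bag semiring when the attack graph has a strong cycle. That result concerns the minimum over repairs.

The closest classification is that of Livshits, Kimelfeld, and Roy [16]. They determine when a largest consistent subset of one table can be computed exactly, and they observe that the number of *deleted* tuples can always be approximated within a factor 2. We study the number of *retained* answers to a join. We know of no earlier classification of its approximability, even for one table.

Several of our tools have earlier sources. The passage to nearly uniform relations follows Alon et al. [2], and its combination with polymatroids is familiar from join evaluation [1, 17]. Our sampling step is in the spirit of the correlated rounding of Kleinberg and Tardos [13]. The encoding of values on connected sets of variables follows the embeddings in [17]. The word "centered" is borrowed from centered colorings [19].

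## 3 Preliminaries

**Repairs.** A repair is a maximal subset of the database that satisfies the given functional dependencies (FDs). Queries and FDs are fixed, so all bounds concern data complexity. Logarithms have base 2.

**Graphs.** Let $G$ be a graph on a set $V$ of variables. We write $N(U)$ for the set of vertices outside $U$ with a neighbor in $U$. A path may consist of one vertex. A set $Z$ *separates* $Q$ from $Y$ if every path from $Q$ to $Y$ meets $Z$. A *separation* is a pair $(V_1,V_2)$ with union $V$ and no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$. Every clique lies within one of its two sides.

**Schemes.** A *scheme* is a pair $(G,\Sigma)$, where $\Sigma$ is a set of FDs $\sigma=(K_\sigma\to y_\sigma)$ such that $y_\sigma\notin K_\sigma$ and $K_\sigma\cup\{y_\sigma\}$ is a clique. We call $K_\sigma$ the *key* of $\sigma$, and say that $\sigma$ *mentions* $U$ if $K_\sigma\cup\{y_\sigma\}$ meets $U$. The closure of $X$ under $\Sigma$ is $X^+$, and $X$ is *closed* if $X=X^+$. We write $C_\sigma=K_\sigma^+$.

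A scheme is *reduced* if no $y_\sigma$ lies in the closure of a proper subset of $K_\sigma$. Deleting redundant key variables in a fixed order makes any scheme reduced without changing closures. We do this tacitly, except within Lemma 6.6.

**Lemma 3.1.** *Let $Z$ be closed and let $K$ be a clique.*

- *(a) If $K^+\setminus Z$ is nonempty, then it is connected and meets $K$.*
- *(b) If $N(U)\subseteq Z$, then $Z\cup U$ is closed. Hence every component of $G-Z$ has a closed complement, and if $Z$ separates $Q$ from $Y$, it separates $Q$ from $Y^+$.*
- *(c) If $(V_1,V_2)$ is a separation with $T=V_1\cap V_2$ and $K\subseteq V_1$, then $K^+\cap V_2\subseteq(K^+\cap T)^+$.*

**Instances.** We write $\theta[X]$ and $M[X]$ for the projections of a tuple and a relation. An *instance* of a scheme is a finite nonempty relation $J$ over $V$ that contains every tuple $\theta$ with $\theta[Q]\in J[Q]$ for all cliques $Q$. It is *binary* if this remains true when only cliques of size at most 2 are tested. A relation is *consistent* if it satisfies $\Sigma$, and $\mathrm{opt}(J)$ is the largest size of a consistent subset of $J$. We put $n=\max(|J|,4)$, $L=\lceil\log n\rceil$, and $\ell=\log L$.

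**Label Cover.** An input is a bipartite graph and a set of labels. Each edge $(u_1,u_2)$ has a set of allowed label pairs $(a_1,a_2)$ in which $a_2$ determines $a_1$. The *value* is the largest fraction of edges that a labeling of the vertices satisfies.

**Theorem 3.2.** *Let $s$ be the size of a Label Cover input, including its label set.*

- *(a) [10], building on [18]. For every $c$, it is NP-hard to distinguish value 1 from value at most $(\log s)^{-c}$.*
- *(b) [8, 20]. For every $\varepsilon>0$, distinguishing value 1 from value at most $2^{-(\log s)^{1-\varepsilon}}$ is NP-hard under quasi-polynomial-time reductions.*

We may assume that there are no parallel edges. To remove them, group the adjacent vertex pairs by the integer part of the logarithm of their multiplicity, and keep the group with the most edges. Give each kept pair the conjunction of its constraints. This preserves value 1 and increases the value by a factor $O(\log s)$ at most.

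## 4 Polylogarithmic Approximation

**Definition 4.1.** A scheme *admits polylogarithmic approximation* if a polynomial-time algorithm returns, for every instance $J$, a number between $\mathrm{opt}(J)$ and $L^{O(1)}\mathrm{opt}(J)$. It is *hard* if the two impossibility statements of Theorem 1.1(2) hold for $\mathrm{opt}$ on binary instances, with $n$ in place of $N$.

The *scheme of a query* has the non-grouping variables as vertices, and two of them are adjacent if they share an atom. Each FD of a relation is read on the atom of that relation, omitting constants, grouping variables, and trivial dependencies. For primary keys, an atom thus contributes an FD from its key variables to each of its other variables.

**Lemma 4.2.** *If the scheme of a query admits polylogarithmic approximation, then the conclusion of Theorem 1.1(1) holds. If the scheme is hard, then the conclusions of Theorem 1.1(2) hold. Both statements remain true for the largest sum, over all repairs, of a non-grouping variable that ranges over the non-negative rationals.*

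Consequently, Theorem 1.1 will also hold for such sums, with the same class.

## 5 The Class $\mathsf{Ccentered}$

**Definition 5.1 (Centered scheme).** A scheme is *centered* if the following holds for every FD $\sigma$ and every connected set $B$ that contains $y_\sigma$ and avoids $K_\sigma$: some variable of $B$ belongs to every closure $C_\tau$ that meets $B$. Such a variable is a *center* of $B$.

**Example 5.2.** The graph of $q_2$ is the cycle $o,c,n,s$. The closures are $\{o,c,s,n\}$, $\{c,n\}$, and $\{s,n\}$. Every relevant set $B$ is a singleton or contains $n$, so the scheme is centered. The graph of $q_1$ has the additional edge $cs$. For the FD $o\to c$, the set $\{c,s\}$ is now connected and has no center.

Some parts of a query can be optimized separately. The next definition identifies them.

**Definition 5.3 (Detachable set).** A nonempty connected set $U\ne V$ is *detachable* if every FD $\sigma$ that mentions $U$ has $y_\sigma\in U$ and $N(U)\subseteq C_\sigma$. It defines two schemes.

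- The *inner piece* has graph $G[U]$, and the FD $K_\sigma\cap U\to y_\sigma$ for each $\sigma$ that mentions $U$.
- The *outer piece* has graph $G-U$ with $N(U)$ made a clique, and the FDs that do not mention $U$.

**Definition 5.4 (The class $\mathsf{Ccentered}$).** A scheme is in $\mathsf{Ccentered}$ if it is centered, or if it has a detachable set whose two pieces are in $\mathsf{Ccentered}$. A query is in $\mathsf{Ccentered}$ if its scheme is.

Both pieces have fewer variables than the scheme, so membership is decidable.

**Example 5.5.** Replace $\mathit{Supp}(\underline s,n)$ in $q_1$ by $\mathit{Supp}(\underline s,n')$. The result is not centered, but it is in the class, as one sees by detaching $\{n\}$ and $\{n'\}$.

In $q_1$ itself, a detachable set $U$ would contain $n$. Then $N(U)\subseteq\{c,n\}\cap\{s,n\}$, which forces $U=V$. Hence $q_1$ is not in the class.

**Example 5.6.** The NP-hard query of [3] has the FDs $x_i\to y$ for $i=1,2,3$. It is centered, with center $y$. Conversely, adding to $q_1$ a renamed copy of each atom preserves its scheme and empties its attack graph. By [15], there are therefore inapproximable queries that have a consistent first-order rewriting.

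**Lemma 5.7.** *Let $U$ be detachable. If both pieces admit polylogarithmic approximation, so does the scheme. If either piece is hard, so is the scheme.*

## 6 $\mathsf{Ccentered}$ Admits Polylogarithmic Approximation

This section proves the first part of Theorem 1.1.

**Theorem 6.1.** *Every scheme in $\mathsf{Ccentered}$ admits polylogarithmic approximation.*

The algorithm guesses the logarithms of the projection sizes of a nearly optimal solution, and tests each guess by linear programming.

For a set function $h$, write $h(Y\mid X)=h(X\cup Y)-h(X)$. A *profile* is a function $h$ on the subsets of $V$, with $h(\emptyset)=0$, such that:

- $h$ is monotone and submodular;
- $h(y_\sigma\mid K_\sigma)=0$ for all $\sigma\in\Sigma$; and
- $h$ is *modular* at every separation, that is, $h(V_1)+h(V_2)=h(V)+h(V_1\cap V_2)$.

Submodularity then gives $h(X^+)=h(X)$. It also gives $h(Y\mid Z)=h(Y\mid Z\cup Q)$ whenever $Z$ separates $Q$ from $Y$.

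For a probability distribution $\mu$ on tuples, let $\mu_X(\theta)$ be the probability of agreeing with $\theta$ on $X$.

**The algorithm.** Let $c_0$ be the integer constant of Lemma 6.3 below. Enumerate the $L^{O(1)}$ functions $h:2^V\to\{0,\dots,L\}$ that satisfy the profile conditions up to an additive error $c_0\ell$. *Accept* $h$ if some distribution $\mu$ on $J$ satisfies

$$\mu_Y(\theta)\le L^{c_0}\,2^{-h(Y\mid X)}\,\mu_X(\theta)\qquad\text{for all }\theta\in J\text{ and }X\subseteq Y\subseteq V. \tag{1}$$

This is a linear program of polynomial size. Return the maximum of $L^{c_0}2^{h(V)}$ over the accepted $h$.

An *$X$-class* of a relation is a maximal set of its tuples that agree on $X$. A nonempty relation $M$ is *uniform* if, for each $X$, its $X$-classes have the same size up to a factor $L^{O(1)}$. We write $H_M(X)=\log|M[X]|$.

**Lemma 6.2.** *For every distribution $\mu$ on at most $n^{|V|}$ tuples, there is a uniform $M$ with $\mu(M)\ge L^{-O(1)}$ such that $H_M(X)=-\log\mu_X(\theta)\pm O(\ell)$ for all $\theta\in M$ and all $X$. The constants depend only on $|V|$.*

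**Lemma 6.3.** *For every scheme there is a constant $c_0$ for which the algorithm always returns at least $\mathrm{opt}(J)$.*

It remains to show, for centered schemes, that every accepted $h$ satisfies

$$\log\mathrm{opt}(J)\ge h(V)-O(\ell). \tag{2}$$

**A convention on errors.** If (2) fails, there are instances $J_k$ and accepted functions $h_k$ with $h_k(V)-\log\mathrm{opt}(J_k)\ge k\ell_k$ for all $k$. Fix such a sequence and a nonprincipal ultrafilter on its indices. For real sequences, write $a\le b$ if, for some constant $c$, the set $\{k:a_k\le b_k+c\ell_k\}$ belongs to the ultrafilter. Identifying $a$ and $b$ when $a\le b\le a$ gives a totally ordered abelian group.

For the rest of this section, and in the proofs of Lemmas 6.4 and 6.6, logarithmic quantities lie in this group. A relation is a sequence of relations in which each variable takes at most $n_k$ values, and uniformity requires one constant for the whole sequence. Informally, errors $O(\ell)$ now count as zero. In particular, $h=(h_k)$ is an exact profile.

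Let $M$ be uniform and $H=H_M$. The following facts are immediate.

- The logarithm of the number of $Y$-values that occur with any given $X$-value is $H(Y\mid X)$. Hence $H$ is monotone and submodular, and projections of $M$ are uniform.
- If $M'\subseteq M$ and $\log|M'|=\log|M|$, then $H_{M'}=H$.

By Lemma 6.2, every nonempty relation has a uniform subset of the same logarithmic size. We say that $\sigma$ *holds* in $M$ if $H(y_\sigma\mid K_\sigma)=0$. It then holds in every uniform relation whose projections on cliques are contained in those of $M$.

**Lemma 6.4 (Sampling).** *Let $M$ be uniform, $S\subseteq V$, and $0\le r\le H(S)$. There is a uniform $M'\subseteq M$ with $H_{M'}(X)=\min\{H(X),\,H(X\cup S)-r\}$ for all $X$.*

We make the FDs hold one at a time. Let $\Lambda\subseteq\Sigma$ be the nonempty set of FDs that remain to be treated. The function $f=H-h$ measures the surplus of $M$ over the profile.

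**Definition 6.5.** A *gate* from $Q$ to $Y$ is an FD $\tau\in\Lambda$ such that $K_\tau\subseteq Y$ and $C_\tau$ separates $Q$ from $Y$. A set $Y$ is *admissible* if every clique not contained in $Y$ has a gate to $Y$.

A uniform relation is *$\Lambda$-feasible* if every FD outside $\Lambda$ holds in it and

$$f(X)\le f(Y)\quad\text{whenever }\tau\in\Lambda,\ K_\tau\subseteq X\subseteq C_\tau,\ X\subseteq Y,\text{ and }Y\text{ is admissible.} \tag{3}$$

Its *level* is $\min_{\tau\in\Lambda}f(K_\tau)$.

A scheme is *centered on $\Lambda$* if Definition 5.1 holds with $\sigma$ and $\tau$ restricted to $\Lambda$. Closures are still taken under $\Sigma$.

**Lemma 6.6 (Progress).** *Let a scheme, not necessarily reduced, be centered on $\Lambda$. Let $h$ be a profile and let $M$ be $\Lambda$-feasible. Then there is a $\Lambda$-feasible $M'$ of the same level, with $M'[Q]\subseteq M[Q]$ for every clique $Q$, in which some FD of $\Lambda$ holds.*

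The proof examines the keys of least surplus. Either one of them yields a separation at which we can recurse, or their centers lie in all the closures and can be sampled without loss.

**Proof of Theorem 6.1.** By Lemmas 5.7 and 6.3, it suffices to prove (2) for centered schemes. Suppose that it fails, and adopt the convention above.

Apply Lemma 6.2 to the distributions that satisfy (1). We obtain a uniform $M\subseteq J$ for which $f$ is monotone and $f(\emptyset)=0$. If $\Sigma$ is nonempty, $M$ is therefore $\Sigma$-feasible with non-negative level.

Starting from $\Lambda=\Sigma$, repeatedly apply Lemma 6.6 and remove from $\Lambda$ an FD that holds. A removal preserves centeredness on $\Lambda$, creates no new admissible set, and does not lower the level. The relation stays inside $J$, because its clique projections only shrink.

We end with a uniform $M\subseteq J$ in which all FDs hold. It has $f(V)\ge0$, by (3) with $Y=V$ after the last application, or by monotonicity if $\Sigma=\emptyset$.

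For each FD and each value of its key, independently choose one of the $L^{O(1)}$ associated right-hand values at random. The tuples that agree with all choices form a consistent set, and each tuple survives with probability $L^{-O(1)}$. Hence $\log\mathrm{opt}(J)\ge H(V)\ge h(V)$, contradicting the choice of the sequence. ∎

## 7 Completeness of $\mathsf{Ccentered}$

This section proves the second part of Theorem 1.1.

**Theorem 7.1.** *Every scheme outside $\mathsf{Ccentered}$ is hard.*

For FDs $\sigma_0,\sigma_1,\sigma_2$ we abbreviate their keys, right-hand sides, and closures as $K_i,y_i,C_i$. When $i\in\{1,2\}$, we write $j=3-i$.

**Definition 7.2.** A *hardness pattern* consists of FDs $\sigma_0,\sigma_1,\sigma_2$, a set $I$ equal to $\{1\}$ or $\{1,2\}$, connected sets $S_i\subseteq X_i$ for $i=1,2$, and connected sets $W_i$ for $i\in I$, such that:

- (P1) $V\setminus X_1$ and $V\setminus X_2$ are closed, and an edge joins $S_1$ to $S_2$.
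- (P2) For $i\in I$, the set $W_i$ contains $X_j\cup\{y_i\}$ and avoids $K_i$, and $V\setminus(W_i\cup S_i)$ is closed.
- (P3) $y_0\in S_2$, and $K_0$ avoids $S_1\cup S_2$. If $I=\{1\}$, then $K_0$ also avoids $X_1$.

**Lemma 7.3.** *Suppose that a reduced scheme is not centered. If it has no detachable set, or if its graph is complete, then it has a hardness pattern.*

For $q_1$, take the FDs $o\to s$, $c\to n$, $s\to n$ and $I=\{1,2\}$. Put $S_1=\{c\}$, $S_2=\{s\}$, $X_i=S_i\cup\{o\}$, and $W_i=V\setminus S_i$.

**Lemma 7.4.** *Every scheme with a hardness pattern is hard.*

**Proof.** Take a Label Cover input with edge set $E$, and identify its labels with a cyclic group $A$. A *shift* is a pair $w=(w_1,w_2)\in A^2$, where $w_2=0$ if $I=\{1\}$. Let $p$ be the number of shifts. A *record* consists of an edge $(u_1,u_2)$, a pair $(a_1,a_2)$ allowed on that edge, and a shift $w$.

A record defines a tuple by giving each variable the list of all tags that apply to it:

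| Variables in | Tag |
|---|---|
| $X_i$, for $i=1,2$ | $u_i$ |
| $W_i$, for $i\in I$ | $w_i$ |
| $S_i$, for $i=1,2$ | $(u_i,\ w_i-a_i,\ w_j)$ |

Let $J$ be the set of these tuples. It has polynomial size, and the tags of $S_1$ and $S_2$ together determine the record.

*The instance is binary.* Suppose that a tuple agrees with a member of $J$ on each vertex and each edge. Each tag is then constant on its connected set. The edge between $S_1$ and $S_2$ shows that their tags come from one record. The other tags agree with this record, because $S_i\subseteq X_i$ and $S_j\subseteq W_i$.

*If the value is 1, then $\mathrm{opt}(J)\ge p|E|$.* Fix a labeling that satisfies all edges, and take the $p|E|$ records that follow it. Two of their tuples differ exactly on the union of the following sets:

- $X_i$, for each $i$ such that $u_i$ differs;
- $W_i\cup S_i$, for each $i$ such that $w_i$ differs.

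Here we use that $u_i$ determines $a_i$ and that $S_j\subseteq W_i$. By (P1) and (P2), the two tuples agree exactly on an intersection of closed sets. They therefore violate no FD.

*If the value is at most $\delta$, then $\mathrm{opt}(J)\le3\delta^{1/3}p|E|$.* Let $M\subseteq J$ be consistent. For a vertex $u$ and a shift $w$, let $\mathcal L(u,w)$ be the set of labels that $u$ receives in the records of $M$ with shift $w$. We claim that

$$\sum_w|\mathcal L(u,w)|\le p\quad\text{for every vertex }u. \tag{4}$$

Let $i\in I$. By (P2), the values on $K_i$ are determined by $(u_i,w_i-a_i,w_j)$, while $y_i$ reveals $w_i$. So for fixed $u_i$, the map $(a_i,w)\mapsto(w_i-a_i,w_j)$ is injective on the pairs that occur in $M$. This gives (4) on side $i$. If $I=\{1\}$, then by (P3) the values on $K_0$ are determined by $(u_2,w)$, while $y_0$ reveals $a_2$. This gives (4) on side 2.

In both cases, (P3) also shows that within $M$ the edge and the shift determine $a_2$, and hence the record.

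Let $t=\delta^{-1/3}$. By (4), at most $2p|E|/t$ pairs of an edge and a shift have a list longer than $t$ at an endpoint. Now fix a shift, and label each vertex at random from its list, if that list is nonempty. An edge that has a record and two lists of length at most $t$ is satisfied with probability at least $t^{-2}$. There are therefore at most $t^2\delta|E|$ such edges. Altogether,

$$|M|\le(2/t+t^2\delta)\,p|E|=3\delta^{1/3}p|E|.$$

The two parts of Theorem 3.2 now give the two impossibility statements. ∎

**Proof of Theorem 7.1.** Use induction on $|V|$. A scheme outside the class is not centered. If it has no detachable set, apply Lemmas 7.3 and 7.4. Otherwise one of the two pieces lies outside the class. That piece is hard by induction, and Lemma 5.7 applies. ∎

Theorem 1.1 follows from Theorems 6.1 and 7.1 and Lemma 4.2.

## 8 Comparison with Optimal Subset Repairs

For a single table the graph is complete, and the criterion becomes simpler.

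**Corollary 8.1.** *Let $\Sigma$ be a reduced set of FDs on one table. Suppose that for every $K\to y$ in $\Sigma$ and all $\sigma,\tau\in\Sigma$, either $y\in C_\sigma\cap C_\tau$, or one of $C_\sigma\setminus K$ and $C_\tau\setminus K$ contains the other. Then the size of a largest consistent subset admits polylogarithmic approximation. Otherwise it is hard in the sense of Definition 4.1.*

**Proof.** In a complete graph, the condition says that there is no violation in the sense of Lemma A.1. It is therefore equivalent to being centered. Apply Theorem 6.1, or Lemmas 7.3 and 7.4. ∎

The hardness proof of [16] starts from four FD sets:

- $\{A\to B,\ B\to C\}$;
- $\{A\to C,\ B\to C\}$;
- $\{AB\to C,\ C\to B\}$;
- $\{AB\to C,\ AC\to B,\ BC\to A\}$.

All four satisfy the condition, whereas $\{A\to B,\ BC\to D\}$ does not. Thus the NP-hard side of that dichotomy splits into two very different parts when retained tuples are counted.

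## 9 Conclusion and Future Work

Assuming $\mathrm P\ne\mathrm{NP}$, the class $\mathsf{Ccentered}$ contains exactly the full self-join-free conjunctive queries whose consistent upper bounds, for counts or non-negative sums, can be approximated in polynomial time within a polylogarithmic factor. Every other such query inherits the inapproximability of Label Cover.

Three questions arise. Which queries in the class admit a constant factor? Can the proof of Theorem 6.1 be turned into a practical algorithm that outputs a nearly optimal repair? Does a similar boundary exist for COUNT DISTINCT, or for queries with self-joins?

## A Helping Constructs and Lemmas

**Proof of Lemma 3.1.** (a) Derive $K^+$ one FD at a time. An FD that derives a variable outside $Z$ has a key variable outside $Z$. That variable was obtained earlier and is adjacent to the new one. Following such edges leads back to the clique $K\setminus Z$.

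(b) Let $K_\sigma\subseteq Z\cup U$. If $K_\sigma$ meets $U$, then $y_\sigma\in U\cup N(U)$. Otherwise $y_\sigma\in Z$. The two consequences follow by taking $U$ to be a union of components of $G-Z$.

(c) Use induction on the derivation. A variable of $V_2\setminus T$ can only be derived by an FD that lies within $V_2$. ∎

A *violation* is a triple of FDs $(\sigma_0,\sigma_1,\sigma_2)$ for which some connected set contains $y_0$, avoids $K_0\cup(C_1\cap C_2)$, and meets both $C_1$ and $C_2$. The largest such set is the *region* of the violation.

**Lemma A.1.** *A scheme is centered if and only if it has no violation.*

**Proof.** The region of a violation has no center. Conversely, assume that there is no violation, and let $\sigma$ and $B$ be as in Definition 5.1. We use induction on $|B|$, the case $|B|=1$ being trivial.

Let $v\ne y_\sigma$ be a leaf of a spanning tree of $B$. If every closure that meets $B$ also meets $B\setminus\{v\}$, then a center of $B\setminus\{v\}$ is a center of $B$. Otherwise $C_\tau\cap B=\{v\}$ for some $\tau$. Since there is no violation, every closure that meets $B$ meets $C_\tau$ inside $B$. So $v$ is a center. ∎

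**Lemma A.2.** *Let $\emptyset\ne U\ne V$. Suppose that every FD $\tau$ that mentions $U$ has $y_\tau\in U$, and that the component $F_\tau$ of $G[U]-K_\tau$ containing $y_\tau$ satisfies $N(F_\tau)\subseteq C_\tau$. Then the scheme has a detachable set.*

**Proof.** Take a minimal set $U$ with these properties. It is connected, since each of its components has them too.

Let $x\in N(U)$. Let $\mathcal F$ be the set of FDs $\tau$ that mention $U$ and have $x\notin C_\tau$, and put $U'=\bigcup_{\tau\in\mathcal F}F_\tau$. No vertex of $U'$ is adjacent to $x$, so $U'\ne U$.

Suppose that $\nu$ mentions $F_\tau$ for some $\tau\in\mathcal F$. Then $K_\nu\subseteq F_\tau\cup C_\tau$. This set is closed by Lemma 3.1(b) and omits $x$. Hence $\nu\in\mathcal F$ and $F_\nu\subseteq U'$.

Thus $U'$ has the stated properties unless it is empty. By minimality, $\mathcal F=\emptyset$ for every $x$, so $U$ is detachable. ∎

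## B Proofs for Sections 4 and 5

**Proof of Lemma 4.2.** Let $J$ be the set of answers in group $\vec c$ on $\mathbf{db}$. If $J$ is empty, then $\mathrm{lub}=0$. Otherwise $J$ is an instance of polynomial size. Since $q$ is self-join-free, a subset of $J$ is consistent exactly when the facts it uses are consistent, that is, when they lie in a common repair. Hence $\mathrm{lub}=\mathrm{opt}(J)$.

For hardness, let $J$ be binary and put $Z=\emptyset^+$. Consistent sets are constant on $Z$. By trying each value in $J[Z]$, we may therefore assume that $J$ is constant on $Z$. Let $\gamma$ agree with $J$ on $Z$ and take a fresh value on every other variable. Let $\mathbf{db}$ consist of the facts obtained by instantiating $q$ with $\vec c$ and the tuples of $J\cup\{\gamma\}$.

Since $Z$ is closed, the facts of $\gamma$ conflict with no other facts. So the group occurs in every repair.

Apart from its constant part, $J$ is the product of the relations $J[Q]$, where $Q$ ranges over the components of $G-Z$. Since $J$ is binary, the answer on $\mathbf{db}$ is the product of the relations $J[Q]\cup\{\gamma[Q]\}$. Optima multiply over these components, and adding $\gamma$ raises each factor by one. Hence $\mathrm{opt}(J)\le\mathrm{lub}\le2^{|V|}\mathrm{opt}(J)$.

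For sums, let $b$ be the largest value of the summed variable in $J$. We may assume $b>0$. The largest sum is at least $b$, and the tuples with value below $b/|J|$ contribute at most $b$ in total. Split the other tuples into $O(L)$ instances, in each of which the values differ by a factor at most 2. Approximating the count in each instance approximates the largest sum with a further loss $O(L)$.

For hardness of sums, rename the values of the summed variable to distinct rationals in $[1,2]$. Sums and counts then differ by a factor at most 2. ∎

**Proof of Lemma 5.7.** Put $T=N(U)$, and let $\sigma$ mention $U$. No FD that mentions $U$ derives a variable outside $U$. Hence the outer FDs derive $T$ from $K_\sigma\setminus U$, which is itself a subset of $T$. It follows that a relation is consistent exactly when both of the following hold:

- its projection on $V\setminus U$ satisfies the outer FDs;
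- for each $T$-value, the $U$-parts that occur with it satisfy the inner FDs.

For $t\in J[T]$, let $J_t$ be the set of $U$-parts that occur with $t$ in $J$. This is an instance of the inner piece. Every $\theta\in J[V\setminus U]$ combines with every member of $J_{\theta[T]}$ into a tuple of $J$. Therefore

$$\mathrm{opt}(J)=\max_{M}\sum_{\theta\in M}\mathrm{opt}(J_{\theta[T]}),$$

where $M$ ranges over the subsets of $J[V\setminus U]$ that satisfy the outer FDs.

Compute an estimate $e_t\in[1,n]$ of each $\mathrm{opt}(J_t)$. For $0\le i\le L$, let $J^i$ consist of those $\theta\in J[V\setminus U]$ with $2^i\le e_{\theta[T]}<2^{i+1}$. Because $T$ is a clique of the outer piece, each nonempty $J^i$ is an instance of that piece. Multiply the estimate of $\mathrm{opt}(J^i)$ by $2^{i+1}$ and sum over $i$. The sum is at least $\mathrm{opt}(J)$, and each term is at most $L^{O(1)}\mathrm{opt}(J)$.

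For hardness, extend a binary instance of the inner piece by constants outside $U$. Extend a binary instance of the outer piece by giving every variable of $U$ the value $\theta[T]$. Both extensions are binary, the second because $U$ is connected and every variable of $T$ has a neighbor in $U$. By the characterization of consistency above, both preserve the optimum. ∎

## C Proofs for Section 6

**Proof of Lemma 6.2.** Discard the tuples of probability below $1/(2n^{|V|})$. Group the others by the integers $k_X=\lfloor-\log\mu_X(\theta)\rfloor$, for $X\subseteq V$. There are $L^{O(1)}$ groups, so one has probability $g\ge L^{-O(1)}$.

From this group, repeatedly delete any current $X$-class whose probability is below $g\,2^{-|V|-1}\mu_X(\theta)$, where $\theta$ is a member of the class. The deletions for one set $X$ cost at most $g\,2^{-|V|-1}$. So the remaining set $M$ has probability at least $g/2$.

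Up to factors $L^{O(1)}$, each $X$-class of $M$ has probability $2^{-k_X}$, and each tuple has probability $2^{-k_V}$. Up to such factors, there are thus $2^{k_X}$ classes, each of size $2^{k_V-k_X}$. ∎

**Proof of Lemma 6.3.** Apply Lemma 6.2 to the uniform distribution on an optimal solution. This gives a consistent uniform $M$ with $H_M(V)\ge\log\mathrm{opt}(J)-O(\ell)$. Up to errors $O(\ell)$, the function $H_M$ is monotone and submodular and satisfies the FDs.

For a separation $(V_1,V_2)$, the join of $M[V_1]$ and $M[V_2]$ has the same clique projections as $M$. It is therefore a consistent subset of $J$, and

$$H_M(V_1)+H_M(V_2)-H_M(V_1\cap V_2)\le\log\mathrm{opt}(J)+O(\ell)\le H_M(V)+O(\ell).$$

Submodularity gives the reverse inequality. For large enough $c_0$, the function $h=\lfloor H_M\rfloor$ is thus enumerated, the uniform distribution on $M$ satisfies (1), and $L^{c_0}2^{h(V)}\ge\mathrm{opt}(J)$. ∎

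**Proof of Lemma 6.4.** Represent $r$ by numbers between $0$ and $\log|M[S]|$. Choose uniformly a set of $\lceil2^{-r}|M[S]|\rceil$ values of $S$, and keep the tuples that have those values. Each tuple survives with the same probability $p$, where $\log p=-r$.

Given that $\theta$ survives, the expected size of its $X$-class is at most the size of its original $(X\cup S)$-class plus $p$ times the size of its original $X$-class. Delete $\theta$ if, for some $X$, its class exceeds $2^{|V|+1}$ times this bound. By Markov's inequality, some outcome leaves at least $p|M|/2$ tuples. Let $M'$ be a uniform subset of these of the same logarithmic size. Then

$$H_{M'}(X)\ge H(V)-r-\max\{H(V\mid X\cup S),\,H(V\mid X)-r\}=\min\{H(X\cup S)-r,\,H(X)\}.$$

For the reverse inequality, $M'\subseteq M$ gives $H_{M'}(X)\le H(X)$. The number of chosen $S$-values gives $H_{M'}(X)\le H_{M'}(X\cup S)\le H(X\cup S)-r$. ∎

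**Proof of Lemma 6.6.** We use induction on $|V|$. Let $m$ be the level of $M$. We start with three observations, in which $\tau\in\Lambda$.

- (O1) If $K_\tau\subseteq X\subseteq C_\tau$, then $X$ is admissible and $f(X)=f(K_\tau)+H(X\mid K_\tau)\ge m$.
- (O2) If $Y$ is admissible and $Y\subseteq Y'\subseteq Y^+$, then $Y'$ is admissible, by Lemma 3.1(b).
- (O3) It suffices to verify (3) for $X=C_\tau$. Indeed, $H(Y\mid X)\ge H(Y\mid C_\tau)$ and $h(Y\mid X)=h(Y\mid C_\tau)$, and $Y\cup C_\tau$ is admissible by (O2).

Call a set $X$ as in (O1) *tight* if $f(X)=m$. Consider all $\Lambda$-feasible relations of level $m$ whose clique projections are contained in those of $M$. Replace $M$ by one with the most tight sets. If some FD of $\Lambda$ holds in it, we are done. Assume that none does.

**Step 1: Basic dependencies.** Call $\sigma\in\Lambda$ *basic* if $K_\sigma$ is tight and no $\nu\in\Lambda$ has both $H(K_\nu\mid K_\sigma)=0$ and $C_\nu\subsetneq C_\sigma$.

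If $K_\tau$ is tight, then some basic $\sigma$ has $C_\sigma\subseteq C_\tau$ and $H(K_\sigma\mid K_\tau)=0$. To see this, choose $\sigma\in\Lambda$ with these two properties and minimal closure. Its key is tight, because (3) gives $f(K_\sigma)\le f(K_\sigma\cup K_\tau)=m$.

For each basic $\sigma$, choose a maximal set $T\supseteq K_\sigma$ with the following two properties:

- $H(T\mid K_\sigma)=0$, so that $y_\sigma\notin T$.
- If $D$ is the component of $G-T$ containing $y_\sigma$, then $T\setminus K_\sigma$ lies in every closure $C_\tau$, with $\tau\in\Lambda$, that meets $D$.

Then $T\subseteq C_\sigma$ and $f(T)=m$. Let $z_\sigma$ be a center of $D$ with respect to $\Lambda$. By maximality, $H(z_\sigma\mid K_\sigma)>0$. The set $T$ also has the following properties.

- (T1) If $\nu\in\Lambda$ and $K_\nu\subseteq T$, then $C_\nu=C_\sigma$.
- (T2) If $Q\subseteq T$, then $Q^+=C_\sigma$, or $Q^+$ is derivable from $Q$ by FDs outside $\Lambda$. In both cases $H(Q^+\cap T\mid Q)=0$.
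- (T3) Every FD of $\Lambda$ mentions a variable outside $T$.

Property (T1) holds because $\sigma$ is basic. For (T2), close $Q$ under the FDs outside $\Lambda$, all of which hold. If the result is not closed under $\Sigma$, it contains $K_\nu$ for some $\nu\in\Lambda$. Then $H(K_\nu\mid K_\sigma)=0$, so $C_\nu=Q^+=C_\sigma$, and

$$H(Q)\ge H(K_\nu)\ge m+h(C_\sigma)=H(T).$$

Property (T3) follows from (T2), since no FD of $\Lambda$ holds.

**Step 2: Some basic $\sigma$ has $T\cup D\ne V$.** Suppose otherwise, and let $S$ be the set of all the centers $z_\sigma$. By (T3), every closure $C_\tau$ with $\tau\in\Lambda$ meets each of the sets $D$. It therefore contains $S$.

We claim that $f(K_\tau\cup S)>m$ for all $\tau\in\Lambda$. If not, then $K_\tau$ is tight. Take a basic $\sigma$ for $\tau$ as in Step 1. By (3),

$$m<f(K_\sigma\cup S)\le f(K_\sigma\cup K_\tau\cup S)=f(K_\tau\cup S)=m,$$

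which is impossible.

Put $r=\min_{\tau\in\Lambda}f(K_\tau\cup S)-m$. Then $0<r\le H(S)$, where the second inequality holds because some key is tight. Apply Lemma 6.4.

The value of $f$ drops by $r$ on every superset of $S$, so (3) is preserved by (O3). All keys of $\Lambda$ keep surplus at least $m$, and all tight sets remain tight. A new set $K_\tau\cup S$ becomes tight. This contradicts the choice of $M$.

Fix a basic $\sigma$ with $V'=T\cup D\ne V$, and write $K=K_\sigma$ and $C=C_\sigma$.

**Step 3: Recursion on $V'$.** Let $G'$ be $G[V']$ with $T$ made a clique. Let $\Sigma'$ consist of the FDs of $\Sigma$ within $V'$ and all nontrivial FDs within $T$ that $\Sigma$ implies. Put $\Lambda'=\Lambda\cap\Sigma'$. By (T3), these are the FDs of $\Lambda$ that mention $D$, and they include $\sigma$. We check the hypotheses of the lemma.

*Closures.* If $X\subseteq V'$ is closed under $\Sigma'$, then $X\cup((X\cap T)^+\setminus D)$ is closed under $\Sigma$, and its intersection with $V'$ is $X$. So closures under $\Sigma'$ are closures under $\Sigma$ intersected with $V'$.

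*Profile.* A path of $G$ between vertices of $V'$ becomes a path of $G'$ when its vertices outside $V'$ are omitted. So separation in $G'$ implies separation in $G$, and $h$ restricts to a profile.

*Centers.* Every closure of an FD of $\Lambda'$ meets $D$ and hence contains $T\setminus K$. A connected set of $G'$ that meets $T\setminus K$ therefore has a center. One that avoids $T\setminus K$ is already connected in $G$, where the hypothesis applies.

*Feasibility.* The new FDs hold by (T2). Let $Y$ be admissible in the new scheme. Its gates remain gates in $G$. Every path to $Y$ from a clique not contained in $V'$ meets $T$. Such a clique thus has the gate $\sigma$ if $T\subseteq Y$, and otherwise it has the gate of the clique $T$. So $Y$ is admissible in $G$, and $M[V']$ inherits (3). Its level is $m$.

By induction, there is a $\Lambda'$-feasible relation $M_1$ over $V'$, of level $m$, in which some FD of $\Lambda'$ holds. Its projections on cliques of $G'$ are contained in those of $M$. In particular $M_1[T]\subseteq M[T]$. Since the level is $m$, it follows that $H_{M_1}(T)=H(T)$.

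**Step 4: Joining the two sides.** The join of $M_1$ and $M[V\setminus D]$ has logarithmic size

$$H_{M_1}(V')+H(V\setminus D)-H(T).$$

Let $M'$ be a uniform subset of the join of that size, and put $H'=H_{M'}$ and $f'=H'-h$.

By uniformity of the two joined relations, $M'$ projects onto a subset of full logarithmic size of each. Hence $H'$ agrees with $H_{M_1}$ on subsets of $V'$ and with $H$ on subsets of $V\setminus D$. It is also modular at the separation $(V',V\setminus D)$.

Every clique lies on one side. So $M'$ has the required clique projections and level $m$, all FDs outside $\Lambda$ hold in it, and so does some FD of $\Lambda$. It remains to prove (3) for $f'$.

**Step 5: Inequality (3) when $Y$ lies on one side.** For $Y\subseteq V\setminus D$ it is inherited from $M$. Let $Y\subseteq V'$.

If $Y$ contains a key $K_\nu\subseteq T$ with $\nu\in\Lambda$, add $T$ to $Y$. If $K_\tau\subseteq T$, also add $T$ to $X$ and replace $\tau$ by $\sigma$. By (T1) and (T2), this changes neither value of $f'$, and $Y$ stays admissible by (O2). Now $\tau\in\Lambda'$. It suffices to show that $Y$ is admissible in the scheme of Step 3, for then (3) is inherited from $M_1$.

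Let $Q\not\subseteq Y$ be a clique of $G'$. If $Q$ is a clique of $G$, it has a gate $\nu$ in $G$. Otherwise $Q\subseteq T$. In that case take $\nu=\sigma$ if $K\subseteq Y$, and otherwise take a gate from $K$ to $Y$. By Lemma 3.1(a), this is also a gate from $T$ to $Y$.

If $K_\nu\subseteq T$, then $T\subseteq Y$, and (T1) lets us replace $\nu$ by $\sigma$. So we may assume $\nu\in\Lambda'$. Finally, $T\setminus C_\nu$ lies within one component of $G-C_\nu$, again by Lemma 3.1(a). Making $T$ a clique therefore preserves the separation, and $\nu$ is a gate in $G'$.

**Step 6: Splitting an admissible set.** Let $Y$ be admissible. As in Step 5, there is a gate $\lambda$ from $T$ to $Y$. Name the two sides $V_1,V_2$ so that $K_\lambda\subseteq V_1$, and put

$$Y_1=Y\cap V_1,\qquad Y_2=(Y\cap V_2)\cup T.$$

*The set $Y_1$ is admissible.* Let $Q\not\subseteq Y_1$ be a clique. If $Q\subseteq V_2$, every path from $Q$ to $Y_1$ meets $T$, so $\lambda$ is a gate. Otherwise $Q\subseteq V_1$, and $Q$ has a gate $\nu$ to $Y$. If $K_\nu\subseteq V_1$, this is also a gate to $Y_1$.

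Suppose instead that $K_\nu\subseteq V_2$. Since $C_\lambda$ separates $T$ from $Y^+\supseteq C_\nu$, we have $C_\nu\cap T\subseteq C_\lambda$. Lemma 3.1(c) gives $C_\nu\cap V_1\subseteq C_\lambda$. A path from $Q$ to $Y_1$ either meets $T$, or stays in $V_1$ and meets $C_\nu$ there. In both cases it meets $C_\lambda$, so $\lambda$ is a gate.

*The set $Y_2$ is admissible.* Let $Q\not\subseteq Y_2$ be a clique for which $\sigma$ is not a gate. Some path $\pi$ from $Q$ to $Y_2$ then avoids $C$. It lies in $V_2\setminus T$ and ends in $Y$. It also avoids $C_\lambda$, because $C_\lambda\cap V_2\subseteq C$ by Lemma 3.1(c).

Now $Q\subseteq V_2$, so $Q$ has a gate $\nu$ to $Y$. The path $\pi$ meets $C_\nu$ outside $C$. By Lemma 3.1(c), $K_\nu\not\subseteq V_1$, and hence $K_\nu\subseteq Y_2$.

Suppose that some path from $Q$ to $T$ avoids $C_\nu$. By Lemma 3.1(b), it avoids $Y^+\supseteq C_\lambda$. Together with $\pi$, it connects $T$ to $Y$ outside $C_\lambda$, which is impossible. So $\nu$ is a gate from $Q$ to $Y_2$.

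*A lower bound for $f'(Y)$.* Put $Y^*=Y\cap V_2$. Modularity of $H'$ gives

$$H'(Y^*\mid Y_1)\ge H'(Y^*\mid V_1)=H'(Y^*\mid T).$$

Since $K_\lambda\subseteq Y_1$ and $C_\lambda$ separates $T$ from $Y$,

$$h(Y^*\mid Y_1)\le h(Y^*\mid C_\lambda)=h(Y^*\mid C_\lambda\cup T)\le h(Y^*\mid T).$$

Subtracting, and using $f'(T)=m$, we obtain

$$f'(Y)\ge f'(Y_1)+f'(Y_2)-m. \tag{5}$$

Each $Y_i$ contains a key of $\Lambda$, so Step 5 gives $f'(Y_i)\ge m$.

**Step 7: Inequality (3) in general.** By (O3), we may take $X=C_\tau\subseteq Y$. Put $X_i=X\cap V_i$, and let $V_a$ be a side that contains $K_\tau$. Step 5 gives $f'(X_a)\le f'(Y_a)$. For the other side $V_b$, Lemma 3.1(c) gives $X_b\subseteq(X\cap T)^+$.

Suppose that $T\subseteq X$. Then $K\subseteq X_b\subseteq C$, so Step 5 also gives $f'(X_b)\le f'(Y_b)$. Modularity of $H'$ and $h$ gives $f'(X)=f'(X_1)+f'(X_2)-m$. By (5), this is at most $f'(Y)$.

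Suppose that $T\not\subseteq X$. By (T2), the set $X_b$ is derivable from $X\cap T$ by FDs outside $\Lambda$, and these hold in $M'$. Hence $f'(X)=f'(X_a)\le f'(Y_a)\le f'(Y)$, where the last inequality uses (5) and $f'(Y_b)\ge m$. ∎

## D Proofs for Section 7

**Proof of Lemma 7.3.** By Lemma A.1, there is a violation. Call a violation *short* if $\sigma_2=\sigma_0$. If short violations exist, consider only those and put $I=\{1\}$. Otherwise consider all violations and put $I=\{1,2\}$. Among those considered, choose one with a maximal region $R$.

For $i=1,2$, the set $C_i\setminus C_j$ is nonempty, and it is connected by Lemma 3.1(a). Let $X_i$ be the component of $G-C_j$ that contains it. For $i\in I$, put $Z_i=(K_i\setminus R)^+$.

**Claim 1.** *For $i\in I$, the set $Z_i$ avoids $R$; the set $C_i\cap R$ lies in one component $S_i$ of $G[R]-C_j$; and $C_0$ meets $X_j$.*

Suppose that the violation is short. The set $X_1$ avoids $C_0$ and meets $R$, so $X_1\subseteq R$. It follows that $Z_1\subseteq C_1\cap C_2$ and $S_1=X_1$. Also $y_0\in C_0\cap X_2$.

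Suppose that there is no short violation. Then no FD $\tau$ with $C_\tau\subseteq C_i$ has $y_\tau\in R$ and $K_\tau\cap R=\emptyset$, since $(\tau,\sigma_j,\tau)$ would be one. So a derivation from $K_i\setminus R$ never enters $R$. For the same reason, each variable of $C_i\cap R$ is connected to the clique $K_i\cap R$ within $C_i\cap R$, a set that avoids $C_j$.

Finally, take a shortest path in $R$ from $y_0$ to $C_j$. Its last vertex lies in $X_j$. That vertex also lies in $C_0$, since otherwise $(\sigma_0,\sigma_j,\sigma_0)$ would be a short violation. This proves the claim.

Since $C_i$ meets $R$ and $Z_i$ does not, $K_i$ meets $R$. The scheme is reduced, so $y_i\notin Z_i$. Let $\Omega_i$ be the component of $G-Z_i$ that contains $R$. It contains $y_i$ and $X_j$, and $K_i\cap\Omega_i=K_i\cap R\subseteq S_i$. Let $W_i$ be the component of $G[\Omega_i]-K_i$ that contains $X_j$. Note also that $S_i\subseteq X_i$.

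**Claim 2.** *Every other component $F$ of $G[\Omega_i]-K_i$ lies in $S_i$. Hence $\Omega_i=W_i\cup S_i$.*

We have $N(F)\subseteq K_i\cup Z_i\subseteq C_i$. So $F\cup C_i$ is closed, and it avoids $X_j$. A key that meets $F$ has its closure inside this set. Since $C_0$ and $C_j$ meet $X_j$, both $K_0$ and $K_j$ avoid $F$.

A derivation from $K_j$ could enter $F$ only by an FD whose key lies in $N(F)\cap C_j\subseteq Z_i$. The right-hand side of that FD would lie in $Z_i$, which avoids $F$. Hence $F$ avoids $C_j$.

So $F$ is connected, avoids $K_0\cup C_j$, and is adjacent to $K_i\cap R$. It therefore lies in $S_i$, which proves the claim.

**Claim 3.** *The violation can be chosen so that $y_i\in W_i$ for all $i\in I$.*

If $G$ is complete, this is automatic. Assume that there is no detachable set, and that $y_i$ lies in a component $F$ as in Claim 2.

Let $\tau$ mention $F$. Then $C_\tau$ meets $F\subseteq R$. Also $C_\tau\subseteq F\cup C_i$, so $C_\tau\cap C_j\subseteq C_i\cap C_j$. Replacing $\sigma_i$ by $\tau$ therefore gives another violation of the kind considered, and by maximality its region is again $R$. The component $X_i$ is unchanged, because $F\subseteq X_i$. If $j\in I$, the sets $Z_j$ and $W_j$ are thus unchanged too.

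Consider all FDs $\tau$ reachable from $\sigma_i$ by such replacements. Suppose that none of them has $y_\tau$ in its corresponding set $W_i$. Each then has a component $F_\tau\ni y_\tau$ as in Claim 2. Let $U$ be the union of these components.

The set $U$ is nonempty, lies in $R$, and avoids $C_j$. Every FD $\tau$ that mentions $U$ is itself reachable. For such a $\tau$,

$$N(F_\tau)\subseteq K_\tau\cup(K_\tau\setminus R)^+\subseteq C_\tau,$$

and $(K_\tau\setminus R)^+$ avoids $U$ by Claim 1. So $F_\tau$ is a component of $G[U]-K_\tau$. Lemma A.2 now yields a detachable set, a contradiction.

We can therefore achieve $y_1\in W_1$ by replacements. If $2\in I$, we can then achieve $y_2\in W_2$ without changing $\sigma_1$ or $W_1$. This proves the claim.

It remains to place $y_0$. If $I=\{1\}$, define $S_2$ as the component of $G[R]-C_1$ that contains $y_0$, and note that it lies in $X_2$. If $I=\{1,2\}$, a shortest path in $R$ from $y_0$ to $C_1\cup C_2$ shows that $y_0\in S_1\cup S_2$. By symmetry, assume $y_0\in S_2$.

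In both cases $S_2$ is a component of $G[R]-C_1$. Since $R$ is connected and meets $C_1$, an edge joins $S_2$ to $R\cap C_1\subseteq S_1$. The sets $X_i$ and $\Omega_i$ have closed complements by Lemma 3.1(b). With Claims 2 and 3, this gives (P1) and (P2).

Finally, $K_0$ avoids $R\supseteq S_1\cup S_2$, and $X_1=S_1$ when $I=\{1\}$. This gives (P3). ∎
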